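# Superpolynomial smoothed complexity of DCA for a class of bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of iterations of DCA on the exact penalty reformulation of a bilevel program with a strongly convex quadratic second level. The penalty parameter is large, and ties are resolved by extreme subgradients. We construct instances of dimension $O(n)$, with coefficients in $[-1,1]$, on which DCA needs $n^{\Omega(\log n/\log\log n)}$ iterations to reach feasibility from a fixed starting point. This remains true under every perturbation of size $n^{-90}$ of all coefficients, zeros included. For a second family, under Gaussian noise of standard deviation $n^{-120}$, there is with probability $1-o(1)$ a starting point, depending on the noise, that requires $2^{n^{1/14}}$ iterations. Thus the finite convergence of polyhedral DCA admits no polynomial smoothed bound.

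**Keywords** Bilevel programming · DC programming · DCA · Exact penalty · Finite convergence · Smoothed analysis

## 1 Introduction

A DC program minimizes a difference of two convex functions, and it is called polyhedral when one of them is polyhedral. On such programs the local algorithm DCA converges after finitely many iterations [20]. This article asks how many, for the bilevel programs considered by Le Thi Hoai An, Pham Dinh Tao, Nguyen Canh and Van Thoai [10]:

$$\min\{f(x,y):\ (x,y)\in Z,\ y\in K(x)\}.\tag{1}$$

Here $f$ is a DC function, $Z\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$ is a polyhedron, and $K(x)$ is the set of Karush-Kuhn-Tucker points of

$$\min_y\{y^TPx+\tfrac12y^TQy+q^Ty:\ Dx+Ey+b\le0\},\qquad b\in\mathbb R^p.\tag{2}$$

Write $X=(x,y,\lambda)$ and $w=-(Dx+Ey+b)$, and put

$$C=\{X:\ (x,y)\in Z,\ Px+Qy+q+E^T\lambda=0,\ \lambda\ge0,\ w\ge0\},\qquad \theta(X)=\sum_i\min\{\lambda_i,w_i\}.$$

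The feasible points of (1) correspond to the zeros of $\theta$ in $C$. In [10], DCA is applied to the penalized problem

$$\min\{f(x,y)+\tau\theta(X):\ X\in C\}\tag{3}$$

with $\tau$ large, and an initial point is obtained by applying it to

$$\min\{\theta(X):\ X\in C\}.\tag{4}$$

On (4), DCA is the successive linearization method used by Mangasarian [15] for complementarity problems. The experiments of [10] show that it finds feasible points quickly.

The known iteration bounds for DCA [1,9] concern approximate criticality and do not explain rapid exact termination. For related methods, exponential runs exist [8,14,21], and smoothed analysis [19] is the usual explanation of why they are not observed. One adds noise of size $\sigma$ to normalized data and seeks a bound polynomial in the dimension and $1/\sigma$. Such bounds hold for the shadow-vertex simplex method [5,19], for the $k$-means method [3], and for local max-cut on complete graphs [2]. On general graphs the last bound is quasi-polynomial [7]. The results of [2,3,7] hold for all starting points at once.

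Superpolynomial smoothed lower bounds are known for policy iteration [6] and for the 3-FLIP heuristic [17]. The Klee–Minty cube also survives noise on its nonzero coefficients [4]. All these examples keep the zero pattern of the data. Dense noise is harder to withstand, since it couples every variable to every other and swamps the small quantities on which long runs depend.

In this article we prove two lower bounds for DCA under dense perturbations. They hold for (4), and for (3) when $\tau$ is sufficiently large and $f$ has finite convex components. The instances have dimension $O(n)$, coefficients in $[-1,1]$ and a strongly convex second level.

(i) There is a ball of instances, of radius $n^{-90}$, on **each** of which DCA needs at least $n^{\log n/(3\log\log n)}$ iterations from one fixed starting point (Theorem 6).

(ii) There is an instance which, after Gaussian noise of standard deviation $n^{-120}$, has with probability $1-o(1)$ a starting point requiring at least $2^{n^{1/14}}$ iterations (Theorem 8).

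In both cases the penalty does not even halve during these iterations, and then it drops to zero. We know of no earlier superpolynomial smoothed lower bound for DCA.

The idea behind (i) is to let DCA measure the perturbation and cancel it. Coarse variables tune finer ones by successive approximation, and the finer ones then repeat the process. The accounting, in which accuracy improves faster than size grows, resembles that of the differencing method [12]. Counters and clocks in symmetric threshold networks go back to [8,18]. The proof of (ii) uses a second moment argument of the kind familiar from random number partitioning [13].

The article is arranged as follows. Section 2 recalls DCA and reduces (3) to (4). Section 3 introduces a class of polyhedral DC programs and embeds it in (4). Sections 4 and 5 prove (i) and (ii), and Section 6 concludes.

## 2 DC programming and DCA

For $v\in\{0,1\}^p$ let

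$$\ell_v(X)=\sum_i\big(v_i\lambda_i+(1-v_i)w_i\big).\tag{5}$$

Then $\theta=\min_v\ell_v$. We call $v$ a *pattern* of $X$ if $\ell_v(X)=\theta(X)$. Thus $v_i=1$ when $w_i>\lambda_i$ and $v_i=0$ when $w_i<\lambda_i$. In a tie either value may be taken. This is the choice of extreme subgradients assumed throughout.

**DCA for Problem (4).** Choose $X^0$, not necessarily in $C$. Given $X^t$, choose a pattern $v$ of $X^t$ and let $X^{t+1}$ minimize $\ell_v$ on $C$.

**DCA for Problem (3).** Let $f=f_1-f_2$. Choose also $\xi\in\partial f_2(x^t,y^t)$, and let $X^{t+1}$ minimize $f_1(x,y)-\langle\xi,(x,y)\rangle+\tau\ell_v(X)$ on $C$.

The next statement is a standard sharp minimum argument, as in [16]. For our choice of subgradients, it gives the monotonicity of $\theta$ for general DC objectives that was left open in [10, Remark 3].

**Proposition 1** *Let $C$ be nonempty and bounded, let $f_1,f_2$ be finite convex functions, and fix $X^0$. For all sufficiently large $\tau$, every DCA sequence for (3) from $X^0$ is a DCA sequence for (4). In particular, $\theta(X^{t+1})\le\theta(X^t)$ for $t\ge1$.*

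*Proof* Let $C_v$ be the set of minimizers of $\ell_v$ on $C$. There are finitely many patterns, so Hoffman's bound [11] gives $\eta>0$ such that
$$\ell_v(X)-\min_C\ell_v\ge\eta\operatorname{dist}(X,C_v)\qquad\text{for all }v\text{ and all }X\in C.$$
The subgradients $\xi$ of $f_2$ at points of $C\cup\{X^0\}$ are bounded. Hence the functions $f_1-\langle\xi,\cdot\rangle$ have a common Lipschitz constant $\Lambda$ on $C$. If $\tau>\Lambda/\eta$, projecting a point of $C\setminus C_v$ onto $C_v$ lowers the objective of the subproblem. Therefore $X^{t+1}\in C_v$, and for $t\ge1$,
$$\theta(X^{t+1})\le\ell_v(X^{t+1})\le\ell_v(X^t)=\theta(X^t).\qquad\square$$

From now on we consider (4). A DCA sequence has a *plateau of length $T$* if

$$\theta(X^1)>\theta(X^2)>\dots>\theta(X^T)\ge\tfrac12\theta(X^1)>0,\qquad\theta(X^{T+1})=0.\tag{6}$$

## 3 DCA for a class of polyhedral DC programs

Throughout, $n$ is sufficiently large and
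$$\alpha=n^{-10},\qquad\gamma=\alpha^6,\qquad\varepsilon=\alpha^7.$$

### 3.1 Networks

A *network* has $M<n$ *units*. Unit $k$ carries a real variable $u_k$ and the following data:

- an affine *force* $F_k(v)=-c_k+\sum_lW_{lk}v_l$ on $\{0,1\}^M$, with $\beta_k:=W_{kk}\in\{1,20\}$;
- two affine functions $A_k^-(u)$, $A_k^+(u)$ and a linear function $\pi_k(u)$.

Define

$$r_k=A_k^-+A_k^+,\qquad s_k=\pi_k-A_k^-+\beta_k^{-1}\sum_lW_{kl}u_l,\tag{7}$$

and consider the polyhedral DC program

$$\min\Big\{c^Tu-\sum_k\beta_k\max\{0,s_k(u)\}:\ 0\le u_k\le r_k(u),\ k=1,\dots,M\Big\}.\tag{8}$$

A pattern of $u$ is a vector $v\in\{0,1\}^M$ with $v_k=1$ if $s_k(u)>0$ and $v_k=0$ if $s_k(u)<0$. We impose three conditions.

**(N1)** The constant terms of the $A_k^\pm$ lie in $[\alpha^3/2,1/2]$, and their other coefficients are nonpositive. Each variable occurs in at most one of the functions $A_k^\pm,\pi_k$ ($1\le k\le M$), with a coefficient of modulus at most $\alpha$.

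**(N2)** For all $k$ and $v$ we have $\gamma\le|F_k(v)|\le n$. If $u_k$ occurs in one of the functions in (N1), then $|F_k(v)|\ge1/2$.

**(N3)** There is an *exit unit* $\omega$ with $A_\omega^\pm=1/2$. There is a point $\bar u$ with $\bar u_\omega=3/4$ such that $\alpha^5\le\bar u_k\le r_k(\bar u)-\alpha^5$ and $|s_k(\bar u)|\ge\alpha^4$ for all $k$. We denote its pattern by $\bar v$.

An *$\varepsilon$-perturbation* of (8) changes each entry of $c$, and each coefficient and constant term of each $r_k$ and $s_k$, by at most $\varepsilon$. When a perturbation is fixed, $c,r_k,s_k$ denote the perturbed data, while $F_k,W,A_k^\pm,\pi_k$ keep their original meaning.

Let $G$ be the Jacobian of the perturbed map $r$. Its absolute column sums are at most $\alpha+n\varepsilon<1/2$. Hence each *state* $z\in\{0,1\}^M$ determines a unique point $u(z)$ satisfying
$$u_k=z_kr_k(u)\quad\text{for all }k,$$
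and $\|u(z)\|_1\le3n$. Unit $k$ is *up* if $z_k=1$ and *down* otherwise. The state is *feasible* if $r_k(u(z))>0$ for all $k$.

For a pattern $v$, define the state $z(v)$ by

$$z_k(v)=1\iff F_k(v)>0.\tag{9}$$

**Lemma 2** *In every $\varepsilon$-perturbation and for every $v$, with $z=z(v)$,*
$$c^Tu-\sum_kv_k\beta_ks_k(u)=\mathrm{const}+\sum_{z_k=0}\mu_ku_k+\sum_{z_k=1}\mu_k\big(r_k(u)-u_k\big),$$
*where $0<\mu_k\le4n$.*

*Proof* Let $-\tilde F$ be the gradient of the left side. Comparing gradients gives the system
$$(2z_l-1)\mu_l=\tilde F_l+\sum_{z_k=1}\mu_kG_{kl}.$$
By the bound on the column sums, it has a unique solution, and $\|\mu\|_\infty\le2\|\tilde F\|_\infty\le4n$.

If $u_l$ occurs in none of the functions in (N1), the right side differs from $F_l(v)$ by $O(n^2\varepsilon)<\gamma$. Otherwise it differs by $O(n\alpha)<1/2$. By (N2) it has the sign of $F_l(v)$, so $\mu_l>0$. $\square$

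Thus DCA on (8) passes from pattern $v$ to the vertex $u(z(v))$ whenever $z(v)$ is feasible.

### 3.2 Reformulation as a bilevel program

To an unperturbed network we associate an instance of (1) with variables $x_0,\dots,x_M$ and $y_0,\dots,y_M$. The functions $r_k,s_k$ are evaluated at $(x_1,\dots,x_M)$. Put
$$S_0(x)=\alpha(x_\omega-\tfrac12)+x_0,\qquad S_k(x)=\alpha\beta_ks_k(x)\quad(k\ge1).$$
The second level is

$$\min\Big\{\sum_{k=0}^M\big(\tfrac12y_k^2-S_k(x)y_k\big):\ y\ge0\Big\},\tag{10}$$

so that $w=y$ and $\lambda=y-S(x)$. The polyhedron $Z$ is given by

$$\begin{aligned}&0\le x_0\le1,&&\alpha n^4+x_0/2\le y_0\le1,\\&0\le x_k\le r_k(x),&&\alpha(n^4+c_kx_k)-x_0/(4n)\le y_k\le1\qquad(k\ge1).\end{aligned}\tag{11}$$

All coefficients lie in $[-1,1]$. The *coefficients of the instance* are all entries of $P,Q,q,D,E,b$ and of the inequalities (11), including constant terms and zeros.

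**Proposition 3** *Perturb the coefficients of the inequalities $x_k\le r_k(x)$ by at most $n\alpha^8$, and all other coefficients by at most $\sigma\le\alpha^9$. Then $C$ is nonempty and bounded. Moreover, there are an $\varepsilon$-perturbation of (8) and an injective affine map $u\mapsto X(u)$ with the following properties.*

(i) *If $z$ is feasible, then $X(u(z))\in C$ and $\theta(X(u(z)))=(1+o(1))(M+1)\alpha n^4$. The patterns of this point are the pairs $(v_0,v)$ with $v_0=z_\omega$ and $v$ a pattern of $u(z)$.*

(ii) *If $z(v)$ is feasible, then $X(u(z(v)))$ is the only minimizer of $\ell_{(0,v)}$ on $C$.*

(iii) *The minimum of $\ell_{(1,\bar v)}$ on $C$ is zero.*

*Proof* Every $x_k$ and $y_k$ has an upper and a lower bound whose normals are within $o(1)$, in the $1$-norm, of the corresponding coordinate vector. So $(x,y)$ has no nonzero recession direction. The stationarity equation determines $\lambda$ from $(x,y)$, and $C$ is therefore bounded.

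On the solution space of the stationarity equation, take the following coordinates: the slacks $u_0,\dots,u_M$ of the perturbed inequalities $x_k\ge0$, and the slacks $t_0,\dots,t_M$ of the perturbed lower bounds on $y$ in (11). Before perturbation, this change of coordinates and its inverse have bounded absolute row sums. Hence the coefficients of $x,y,\lambda,w$ in these coordinates are perturbed by $O(n\sigma)$.

Let $X(u)$ be the point with coordinates $u=(u_1,\dots,u_M)$, $u_0=0$ and $t=0$. Along this map, define

- $s_k=(w_k-\lambda_k)/(\alpha\beta_k)$;
- $r_k$ as $u_k$ plus the slack of the upper bound on $x_k$;
- $c$ as the gradient of $\alpha^{-1}\sum_kw_k$.

These differ from the original data by $O(n^2\alpha^8)\le\varepsilon$.

At a feasible state, every $w_k$ and $\lambda_k$ equals $\alpha(n^4+O(n^2))$, and the bounds $x_0\le1$ and $y_k\le1$ are slack. Also $w_0-\lambda_0=\alpha(z_\omega-\tfrac12+o(1))$. This proves (i).

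Before perturbation,
$$\ell_{(0,v)}=\mathrm{const}+\alpha\Big(c^Tu-\sum_kv_k\beta_ks_k(u)\Big)+\sum_kt_k+\Big(\frac12-\frac M{4n}\Big)u_0.$$
After perturbation, apply Lemma 2 on the subspace $u_0=0$, $t=0$. It expresses $\ell_{(0,v)}$, up to a constant, as a positive combination of the $M$ slacks that vanish at $u(z(v))$, plus a combination of $u_0,t_0,\dots,t_M$. The latter coefficients are at least $1/4-o(1)$. All these slacks are nonnegative on $C$, and they vanish together only at $X(u(z(v)))$. This proves (ii).

For (iii), fix $(x_1,\dots,x_M)=\bar u$ and $x_0=1/2$. Before perturbation, the solution of (10) is $y_k=\max\{0,S_k\}$, $\lambda_k=\max\{0,-S_k\}$. All terms of $\ell_{(1,\bar v)}$ vanish there, and by (N3) every other inequality of $C$ has slack at least $\alpha^5$. The stationarity equation and the vanishing of these terms form a square system for $(y,\lambda)$ with bounded inverse. Its solution moves by $O(n\sigma)$ under the perturbation and so remains in $C$. Since $\ell_{(1,\bar v)}\ge0$ on $C$, the claim follows. $\square$

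The perturbed second level remains strongly convex, so $K(x)$ is its optimal solution set. The multiplier bound used in [10] is redundant here as soon as it is at least $2$.

## 4 A lower bound valid for every perturbation

A *doubler* is a group of units that runs the rest of the network twice. A chain of doublers gives exponentially many iterations, but their variables must range over geometrically shrinking intervals, and a perturbation destroys all but $O(\log n)$ of them. We therefore insert a *calibrator* after every $\lfloor\log_2n\rfloor$ doublers. Each time it runs, it retunes everything that follows.

### 4.1 The network

Put
$$d=\lfloor\log_2n\rfloor,\qquad L=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,\qquad m=\lceil\log_{4/3}\alpha^{-4}\rceil.$$
The units are divided into an ordered list of *modules*. First comes the *head*, and then come $L$ *blocks*. Each block consists of $d$ doublers followed, except in block $L$, by a calibrator. Let
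$$h_\ell=\alpha^{3\ell-2},\qquad R_\ell=\alpha^2h_\ell,\qquad H_\ell=400\,dL\,5^{L-\ell}.$$

Each unit $k$ has a *length* $\rho_k$. It equals $1$ in the head, $128^{1-i}h_\ell$ in the $i$th doubler of block $\ell$, and $\alpha h_\ell$ in the calibrator of block $\ell$. Define the *targets*
$$a_{k,\ell}=\begin{cases}\rho_k/2&\text{if $k$ is in block }\ell,\\R_\ell/2&\text{if $k$ is in a later block.}\end{cases}$$
The constant term of $A_k^\pm$ is $1/2$ in the head and $a_{k,1}$ elsewhere.

The force on unit $k$ is $\beta_kv_k+\varphi_k(v)$ plus the terms *exerted* by all earlier modules. We take $\beta_k=20$, except for the probes defined below, which have $\beta_k=1$. In each module, $v_*$ denotes the component of $v$ belonging to the last unit of the next module. In the last doubler we put $v_*=1$.

**The head** has three units $o,o',\omega$, with
$$\varphi_o=\tfrac12,\qquad\varphi_{o'}=\gamma(2v_*-1)-H_0(1-v_o),\qquad\varphi_\omega=v_{o'}-\tfrac12-H_0(1-v_o).$$
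It exerts $-H_0(1-v_o)-30v_{o'}$ on every later unit.

**A doubler** has four units, numbered locally from 1 to 4, with
$$\varphi_1=\gamma(2v_*-1),\quad\varphi_2=v_1-\tfrac12,\quad\varphi_3=v_2-1+\gamma(2v_*-1),\quad\varphi_4=v_3-\tfrac12.$$
It exerts $-30(v_1-v_2+v_3)$ on every later unit.

**The calibrator of block $\ell$** performs a list of tests. It takes the later units $k$ in the order of their modules. For each $k$ it performs the tests $(k,-,j)$ for $j=0,\dots,m-1$, and then the tests $(k,+,j)$ for the same $j$. Number all tests consecutively by $i=1,\dots,J$.

The calibrator has $2J+2$ *clock units*, whose components of $v$ we write as $\kappa_1,\dots,\kappa_{2J+2}$, with $\kappa_0=1$. It also has three units for each test, and a last unit. If test $i$ is $(k,\pm,j)$, their terms $\varphi$ are as follows.

| Unit | $\varphi$ |
|---|---|
| clock $t$ | $\kappa_{t-1}-\frac12$ |
| probe $i$ | $2(\kappa_{2i-1}-\kappa_{2i})-\frac32$ |
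| latch $i$ | $\kappa_{2i}-\kappa_{2i+1}-1\pm\gamma(2v_k-1)$ |
| actuator $i$ | $v_{\text{latch }i}-\frac12$ |
| last unit | $\kappa_{2J+2}-1+\gamma(2v_*-1)$ |

On a later unit $k$ the calibrator exerts
$$H_\ell(\kappa_{2J+2}-1+2\kappa_{2i-1}-2\kappa_{2i'}),$$
where $i$ and $i'$ are the numbers of the tests $(k,+,0)$ and $(k,+,m-1)$.

Finally, put $\rho=\alpha h_\ell$ and $\Delta_j=(3/4)^jR_\ell$. Test $i=(k,\pm,j)$ contributes
$$\mp\frac{a_{k,\ell+1}+\Delta_j/2}{\rho}\,u_{\text{probe }i}\ \text{ to }\pi_k,\qquad-\frac{\Delta_j}{3\rho}\,u_{\text{actuator }i}\ \text{ to }A_k^\pm.$$
These functions have no other nonconstant terms.

If $M_\ell$ counts the units in blocks $\ell,\dots,L$, then $M_L=4d$ and $M_\ell\le(10m+3)M_{\ell+1}$. Since $m=O(\log n)$, we obtain $M\le n^{1/2+o(1)}$.

For every $v$ we have $|\beta_kv_k+\varphi_k|\le21$ outside the head. A doubler exerts at most $60$ in modulus, and calibrator $i$ at most $3H_i$. We will use

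$$21+30+60\,dL+3\sum_{i>\ell}H_i<H_\ell\qquad(0\le\ell<L).\tag{12}$$

In particular, all forces are at most $2H_0=n^{o(1)}$ in modulus. Each force is an integer plus $1/2$ or an integer plus $\pm\gamma$, and the first alternative holds for probes and actuators. So (N2) holds, and (N1) is immediate. Condition (N3) holds with $\bar u=3/4$ on the head and $\bar u=\alpha^5$ elsewhere. The pattern $\bar v$ is the indicator of the head.

### 4.2 Effect of the perturbation

Fix any $\varepsilon$-perturbation. Let $\chi_k=\beta_k^{-1}\sum_lW_{kl}u_l$, where $l\ne k$ ranges over the module of $k$ and the later modules. Define the two *registers* of unit $k$ to be the affine functions $g_k^-,g_k^+$ determined by

$$s_k=u_k-g_k^-+\pi_k+\chi_k,\qquad r_k=g_k^-+g_k^+.\tag{13}$$

At $u(z)$, the quantity $s_k-\pi_k-\chi_k$ equals $-g_k^-$ if $k$ is down, and $g_k^+$ if $k$ is up. A state in which all registers are positive is feasible.

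If $l$ lies in an earlier module than $k$, then $|W_{kl}|\le2\gamma$. Hence all coefficients of $g_k^\pm-A_k^\pm$ have modulus at most $3\gamma$.

A *prefix for block $\ell$* assigns up or down to every unit preceding that block. Let $u^0$ be the point of the state that extends the prefix by putting all other units down. We call the prefix *ready* if its probes are down and
$$|g_k^\pm(u^0)-a_{k,\ell}|\le\frac\ell n\,a_{k,\ell}\qquad\text{for all $k$ in blocks }\ell,\dots,L.$$
Every prefix for block 1 is ready, since its errors are $O(\gamma)$.

**Lemma 4** *Let $z$ extend a ready prefix for block $\ell$. Put $u=u(z)$ and $\nu=12n\gamma h_\ell$, and let $v$ be a pattern of $u$.*

(i) *Every register $g$ in blocks $\ell,\dots,L$ satisfies*
$$\Big|g(u)-g(u^0)+\sum_l\eta_lu_l\Big|\le\nu.\tag{14}$$
*The sum is over the actuators in these blocks that act on $g$, and $-\eta_l$ are their coefficients in the corresponding function $A_k^\pm$. In particular, $0.45\rho_k\le g_k^\pm(u)\le0.55\rho_k$ for $k$ in block $\ell$.*

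(ii) *If the registers of all later blocks are positive, then $v=z$ on block $\ell$.*

(iii) *If the calibrator of block $\ell$ (when present) and all later blocks are down, then all registers are positive and $v=z$ on blocks $\ell,\dots,L$.*

*Proof* Let $e=u-u^0$, and let $e'$ be its restriction to the prefix. On the prefix, $e_k=z_k(Ge)_k$. Elsewhere, $e_k=z_k(r_k(u^0)+(Ge)_k)$ with $0<r_k(u^0)\le1.1h_\ell$. Hence $\|e\|_1\le3nh_\ell$.

The prefix rows of $G$ have entries at most $\varepsilon$ outside the prefix columns, so $\|e'\|_1\le2n\varepsilon\|e\|_1$. The left side of (14) is therefore at most
$$3\gamma\|e\|_1+\alpha\|e'\|_1\le4\gamma\|e\|_1\le\nu.$$
For a register of block $\ell$ the sum is empty and $\nu=o(\rho_k)$. This proves (i).

Under the hypothesis of (ii), all variables from block $\ell$ on are nonnegative. By (14), $u_l\le1.1R_\ell$ in later blocks. Let $k$ be in block $\ell$. Then $\pi_k(u)=0$, because the earlier probes are down. We estimate $\chi_k$.

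- The units of the same module contribute at most $(4/20)\cdot1.1\rho_k$. For a probe, $\chi_k=0$.
- If $k$ is in a doubler, later modules contribute at most $1.5(4.4\rho_k/127+1.1n\alpha h_\ell)\le0.06\rho_k$, since $\rho_k\ge n^{-7}h_\ell$.
- If $k$ is in the calibrator, later modules contribute $O(n^2R_\ell)=o(\rho_k)$.

Thus $|\chi_k|\le0.3\rho_k$, and (13) gives $v_k=z_k$.

In case (iii) the sums in (14) vanish, so the registers are positive. In later blocks $s_k=-g_k^-<0$, and block $\ell$ is covered by (ii). $\square$

### 4.3 The iterations of DCA

Let $\mathcal M$ be a module in block $\ell$. An assignment of up and down to the earlier modules is *passive* if it extends a ready prefix for block $\ell$ and all terms exerted by these modules vanish at $v=z$.

A *run of $\mathcal M$* starts from a passive assignment, with $\mathcal M$ and all later modules down. At each step we take a pattern of the current point and apply (9) to $\mathcal M$ and the later modules. The earlier units keep their assignment, and we use $v=z$ for them.

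We define the *final states* of $\mathcal M$ as follows.

(a) For a doubler, its four units are up and all later modules are down.

(b) For a calibrator, its clock and last unit are up, its probes are down, and each actuator agrees with its latch. The next doubler is in its final state. The prefix for block $\ell+1$ is ready, and it stays ready under any change of the doublers of block $\ell$.

Suppose $\mathcal M$ is in a final state and the prefix for its block is ready. By Lemma 4, all registers are positive and $v=z$ from $\mathcal M$ on. In case (b), apply part (iii) to block $\ell+1$ and then part (ii) to block $\ell$. The formulas for the forces now give:

**(R)** None of the units from $\mathcal M$ on moves if the earlier modules exert $0$. All of them are down after one step if the earlier modules exert $-30$.

**Proposition 5** *Suppose there are $j$ doublers among $\mathcal M$ and the later modules. In every run of $\mathcal M$, its last unit eventually rises. The first time this happens, at least $2^j$ steps have passed and $\mathcal M$ is in a final state. Up to that time every step changes the state, and all registers from $\mathcal M$ on are positive.*

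*Proof* We use backward induction on the modules. Whenever the registers of later blocks are positive, Lemma 4 gives positive registers and $v=z$ on the block of $\mathcal M$. We use this at each step.

*Case 1: $\mathcal M$ is a doubler.* The last doubler raises its four units in four consecutive steps.

Any other doubler initially exerts $0$, and its units stay down while $v_*=0$. So the next module performs a run. By induction it reaches a final state at some time $t$, and by Lemma 4 this is the first time that $v_*=1$.

At time $t+1$ unit 1 is up, and by (R) no later unit has moved. The doubler now exerts $-30$. At time $t+2$ unit 2 is up and all later modules are down. The doubler again exerts $0$, and $v_*=0$.

The next module therefore performs a second run, ending at some time $t'$. Unit 3 rises at time $t'+1$. At time $t'+2$ unit 4 is up and all later modules are down. Positivity of the registers follows from the induction hypothesis during the two runs, and from Lemma 4 in the remaining states. The lower bound on the number of steps has doubled.

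*Case 2: $\mathcal M$ is the calibrator of block $\ell$.* We first describe the times $0,\dots,2J+2$, assuming that the registers were positive at all preceding times. We then verify positivity in the states described, which closes an induction on time.

Clock unit $t$ rises at time $t$. Probe $i$ is up only at time $2i$. Latch $i$ can rise only at time $2i+1$. If it does, actuator $i$ rises at time $2i+2$, both stay up, and we say that test $i$ *fires*.

Before time $2J+2$ the calibrator exerts $\pm H_\ell$ on each later unit. By (12), this decides the sign of that unit's force, whatever the pattern of the later units may be. So a later unit $k$ is up exactly at the times $2i,\dots,2i'$, where $i,\dots,i'$ are the tests $(k,+,\cdot)$. At most one later unit is up at any time.

Fix a later register $g=g_k^\pm$, and put $a=a_{k,\ell+1}$ and $\delta=\ell/n$. Define
$$\tilde g=g(u^0)-\sum\frac{\Delta_j}{3\rho}\,r_{\text{actuator}}(u^0),$$
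where the sum is over the actuators of the tests $(k,\pm,j)$ that have risen so far. Each ratio $r_{\text{actuator}}(u^0)/\rho$ lies in $[1-\delta,1+\delta]$.

By Lemma 4, a raised unit $l$ of the calibrator has $|u_l-r_l(u^0)|\le2\nu$. Since $\sum_j\Delta_j/(3\rho)\le4\alpha/3$, estimate (14) gives

$$|g-\tilde g|\le2\nu,\tag{15}$$

unless the one raised later unit is itself an actuator acting on $g$.

In that exceptional case, $g$ lies in a later block than the raised unit, so its own tests have not begun. The registers of the raised unit satisfy (15), so its variable is at most $1.1R_\ell$. Hence
$$g\ge(1-\delta)R_\ell/2-\nu-\alpha R_\ell>0.$$

Now consider test $i=(k,\pm,j)$ at time $2i$. Then $\chi_k=0$, and probe $i$ is the only raised probe occurring in $\pi_k$. By (13),
$$s_k=\pm\Big(g-(a+\Delta_j/2)\frac{u_{\text{probe }i}}\rho\Big).$$
Put $\zeta=\delta a+3\nu$. The force on the latch and (15) show that
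$$\begin{aligned}\tilde g-a&\ge(1-\delta)\Delta_j/2-\zeta&&\text{if the test fires,}\\\tilde g-a&\le(1+\delta)\Delta_j/2+\zeta&&\text{if it does not.}\end{aligned}$$
Both implications also hold when $s_k=0$.

A test that fires lowers $\tilde g$ by an amount between $(1-\delta)\Delta_j/3$ and $(1+\delta)\Delta_j/3$. Since $\delta\le1/10$, the inequalities
$$-\zeta\le\tilde g-a\le\Delta_j+\zeta$$
before test $j$ imply the same inequalities with $\Delta_{j+1}$ after it. They hold for $j=0$ because the prefix is ready.

We have $a\ge\alpha^5h_\ell/2$, $\nu=12n\alpha^6h_\ell$ and $\Delta_m\le\alpha^6h_\ell$. Thus $g\ge a-\zeta-2\nu>0$ whenever (15) applies, which completes the verification of positivity. At time $2J+2$,
$$|g-a|\le\delta a+5\nu+\Delta_m\le\frac{\ell+1}n\,a.$$
So the prefix for block $\ell+1$ is ready. Estimate (15) does not depend on the state of the doublers of block $\ell$ or of the last unit of the calibrator. Readiness therefore persists when these change.

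At time $2J+2$ the calibrator exerts $0$ and all later modules are down. Its units stay fixed while $v_*=0$, so the next doubler performs a run. One step after that run ends, the last unit of the calibrator rises. By (R) no later unit moves, and the state is final. $\square$

**Theorem 6** *For all sufficiently large $n$ there are an instance (10)–(11), with $n_1=n_2=p\le n$ and coefficients in $[-1,1]$, and two indices $i_1,i_2$ with the following property. Change all coefficients arbitrarily by at most $n^{-90}$. Then every DCA sequence for (4) that starts at a point with $\lambda_i>w_i$ for $i=i_1,i_2$ has a plateau of length*
$$T\ge n^{\log n/(3\log\log n)}.$$
*In particular, this holds for the starting point $x=0$, $y=0$, $\lambda=(1,\dots,1)$.*

*Proof* Apply Proposition 3 to the network of Section 4.1, with $i_1=0$ and $i_2=o$. The initial pattern has $v_0=v_o=0$. By (12), only $o$ is up in the first state.

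The registers of the head are $1/2+o(1)$ in every state. In a feasible state all later variables lie in $[0,1.1\alpha]$, and $\chi_o\ge0$. Hence $v=z$ on the head in every feasible state in which $o$ is up.

The head is now passive, so the first doubler performs a run. By Proposition 5 it takes at least $2^{dL}$ steps, all through feasible states. Then $o'$ rises. By (R), one step later $\omega$ is up and all later modules are down. This state is feasible and has pattern $\bar v$ by Lemma 4(iii).

By Proposition 3(i) and (ii), these states give exactly the iterates $X^1,\dots,X^T$. Each is the unique solution of its subproblem and consecutive ones differ, so $\theta$ decreases strictly. By Proposition 3(i), $\theta(X^T)=(1+o(1))\theta(X^1)$. The pattern of $X^T$ is $(1,\bar v)$, so $\theta(X^{T+1})=0$ by Proposition 3(iii). Finally, $2^{dL}\ge n^{\log n/(3\log\log n)}$ for large $n$. $\square$

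**Remark 7** A stopping tolerance does not remove the difficulty. Since $\theta(X^1)<1$, some step on the plateau lowers $\theta$ by less than $1/(T-1)$. A test on the decrease of the objective of (4), with a fixed or inverse polynomial tolerance, therefore stops at an infeasible point when $n$ is large. Had the iteration continued, it would have found a feasible point.

## 5 An exponential lower bound under Gaussian perturbation

In the smoothed analysis of local search one usually takes the longest run over all starting points [2,3,7]. The starting point can then do the work of the calibrators.

**Theorem 8** *For all sufficiently large $n$ there is an instance (10)–(11), with some inequalities rescaled, $n_1=n_2=p\le n$ and coefficients in $[-1,1]$, that has the following property. Add independent centered Gaussian noise of standard deviation $n^{-120}$ to all coefficients. With probability $1-o(1)$, there is a point $X^0\in C$ from which every DCA sequence for (4) has a plateau of length at least $2^{n^{1/14}}$.*

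*Proof* **The instance.** In this proof put $d=\lceil n^{1/14}\rceil$, and choose a prime $N\in[d^6,2d^6]$. The network has the following modules, in this order.

1. A head with only the units $o'$ and $\omega$, and with $H_0=0$. Its $v_*$ refers to the last unit of the first doubler.
2. A module of *control units* $(g,i,j)$, where $g$ is one of the $8d$ registers of the doublers and $i,j\in\mathbb F_N$. They have $\beta=20$, $\varphi=-1/2$ and $A^\pm=\alpha/2$, and they exert nothing.
3. A chain of $d$ doublers, the $i$th having length $128^{1-i}\alpha$.

All $\pi_k$ are zero. For a unit $k$ of a doubler, put
$$A_k^\pm=\rho_k/2+N\alpha^2-\alpha\sum_{i,j}u_{(g_k^\pm,i,j)}.$$
There are $O(d^{13})<n$ units, and (N1)–(N3) hold as in Section 4.1. In (11), multiply the inequality $x_k\le r_k(x)$ of each control unit by $\alpha^4$. After the noise is added we divide by $\alpha^4$ again. These *control rows* then carry noise of standard deviation $\alpha^8$, while all other coefficients carry noise of standard deviation $\alpha^{12}$.

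We will use $O(n^2)$ Gaussian variables. With probability $1-o(1)$, each is at most $\log n$ times its standard deviation in modulus. On this event Proposition 3 applies.

**The candidate starting points.** Let $\psi$ be a polynomial over $\mathbb F_N$ of degree less than $d^3$. Put the control unit $(g,i,j)$ up exactly when $j=\psi(i)$, and put $\omega$ down. The variables of $o'$ and of the doublers are called *free*. There are $4d+1$ of them.

Solving the equations $u_k=r_k(u)$ of the raised control units makes each register of the doublers an affine function of the free variables. Without noise, the control terms cancel $N\alpha^2$ exactly. Let $\mathcal E_\psi$ be the $8d\times(4d+2)$ matrix of differences between the perturbed and unperturbed coefficients of these functions. We show that it is extremely small for some $\psi$.

**The distribution of $\mathcal E_\psi$.** Condition on the noise outside the control rows. This fixes the map $X(u)$ of Proposition 3. By the proof of that proposition, the coefficients of the registers of the doublers are perturbed by $O(n\alpha^{11}\log n)\le\alpha^{10}$.

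Consider the linear map $(1,u)\mapsto(1,x,y)$ given by $X(u)$. Up to coefficient errors $O(n\alpha^{12}\log n)$, it has $x_0=0$, $y_0=\alpha n^4$, and $x_k=u_k$, $y_k=\alpha(n^4+c_ku_k)$ for $k\ge1$. Its Gram matrix is therefore within $\alpha$ of the identity in operator norm.

Consequently, in the coordinates $(1,u)$, the noise of each control row can be written as
$$\sigma_1\xi+\alpha^8\xi',\qquad\sigma_1=\alpha^8\sqrt{1-\alpha}.$$
Here $\xi$ is a standard Gaussian vector, $\xi'$ is an independent centered Gaussian vector with covariance at most $2\alpha I$, and different rows are independent.

Condition also on all $\xi'$, and on all entries of the $\xi$ except those belonging to the constant and the free variables. The remaining entries form a matrix $\Xi$ of independent standard Gaussians, with one row for each control unit. We may assume that the conditioned variables obey the bounds above.

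Let $\hat u$ consist of $1$ and the free variables. The vector $u'$ of raised control variables solves
$$u'=\alpha\mathbf 1+(\sigma_1\Xi_\psi+U_\psi)\hat u+G_\psi u'.$$
Here $\Xi_\psi$ consists of the selected rows of $\Xi$, and $U_\psi,G_\psi$ are fixed by the conditioning. The entries of $U_\psi$ are at most $\alpha^8n^{-4}$ in modulus, and those of $G_\psi$ are $O(\alpha^8\log n)$. Solving for $u'$ and substituting into the registers gives

$$\mathcal E_\psi=\alpha\sigma_1(Y_\psi-B_\psi\Xi).\tag{16}$$

The matrices $Y_\psi$ and $B_\psi$ are fixed by the conditioning. The entries of $Y_\psi$ are $O(Nn^{-4}+Nn\alpha\log n)\le n^{-2}$ in modulus. The matrix $B_\psi$ is entrywise within $\alpha^7$ of the $0$–$1$ matrix $B_\psi^0$ whose row $g$ marks the $N$ units $(g,i,\psi(i))$.

Distinct polynomials agree at fewer than $d^3$ points. Hence $B^0_\psi(B^0_\psi)^T=NI$, while for $\psi'\ne\psi$ the matrix $B^0_\psi(B^0_{\psi'})^T$ is $I$ times an integer smaller than $d^3$.

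Put $V_\psi=\mathcal E_\psi/(\alpha\sigma_1\sqrt N)$, a vector of dimension $\Lambda=8d(4d+2)$. By (16), for $\psi\ne\psi'$ the pair $(V_\psi,V_{\psi'})$ is Gaussian. Its mean has entries at most $n^{-2}$ in modulus, and its covariance is within $2d^{-3}$ of the identity in operator norm.

**The second moment.** Since $\Lambda d^{-3}\to0$, the density of this pair is $(1+o(1))(2\pi)^{-\Lambda}$ on the cube $[-2^{-8d},2^{-8d}]^{2\Lambda}$. The corresponding statement holds for a single $V_\psi$. Call $\psi$ *good* if $\|V_\psi\|_\infty\le2^{-8d}$. Uniformly in $\psi\ne\psi'$,
$$\Pr(\psi\text{ good})=(1+o(1))p_0,\qquad\Pr(\psi,\psi'\text{ good})=(1+o(1))p_0^2,$$
where
$$p_0=\big(2^{1-8d}/\sqrt{2\pi}\big)^\Lambda=2^{-O(d^3)}.$$
There are $N^{d^3}$ polynomials, and $N^{d^3}p_0\to\infty$. By Chebyshev's inequality, a good $\psi$ exists with probability $1-o(1)$.

**The run.** Fix a good $\psi$. Consider any state in which the control units follow $\psi$ and $\omega$ is down. Each register of a doubler differs from its unperturbed expression by at most $2^{-8d}\alpha^8=o(\rho_k)$. Thus $r_k=(1+o(1))\rho_k$ for all units of the doublers.

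The only nonconstant terms in those expressions come from the weights $2\gamma$. They involve the preceding doubler or $o'$, so they too are $o(\rho_k)$. Hence $g_k^\pm=(1+o(1))\rho_k/2$. The registers of the control units are $(1+o(1))\alpha/2$, and those of the head are $1/2+o(1)$. The state is therefore feasible, and the estimates of $\chi_k$ in Lemma 4 and Theorem 6 give $v=z$.

Let $X^0$ correspond to the state of this kind in which all free units are down. The control units do not move while $o'$ is down. Case 1 of Proposition 5 uses only feasibility and $v=z$, so the first doubler reaches its final state after at least $2^d$ steps.

Then $o'$ rises. One step later $\omega$ is up and every unit outside the head is down. By (N1) this state is feasible, and its pattern is $\bar v$. Proposition 3 now yields (6), exactly as in Theorem 6. $\square$

Combining both theorems with Proposition 1 gives the result for the penalized bilevel program.

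**Corollary 9** *Take a perturbed instance and a starting point supplied by Theorem 6 or Theorem 8. Let $f$ be any difference of finite convex functions. For all sufficiently large $\tau$, every DCA sequence for (3) from that point has a plateau satisfying the same lower bound.*

## 6 Conclusion

We have shown that the number of DCA iterations on the polyhedral program (4) has no bound polynomial in the dimension and the inverse noise level, even when every coefficient is perturbed. The same holds for the number of iterations needed to reach feasibility on (3) with a large penalty parameter. Theorem 6 does not depend on the noise distribution, because an entire ball of inverse polynomial radius consists of slow instances.

The instances are specially constructed, and the exponents have not been optimized. The results do not contradict the good behavior reported in [10] for randomly generated data. They show that an explanation of that behavior must use more than the presence of small noise. It remains open whether the exponential bound of Theorem 8 can hold from a starting point chosen independently of the perturbation.
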